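# Spurious local minima of the fixed multiplicity program for convex maximum eigenvalue functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods in eigenvalue optimization guess the multiplicity $r$ of the maximum eigenvalue at the solution, and then minimize over the manifold where this multiplicity occurs. We show that for every $r\ge2$ this smooth program can have very many local minima, even if the matrix function is affine, the guess is correct, and the usual regularity conditions hold. For $n\ge r(r+1)-2$ variables and matrices of order $m\ge 24n/r$, we construct examples with at least $(rm/(68n))^{n+1}$ nondegenerate non-optimal local minima, all on the connected component of the manifold that contains the solution. No affine program has more than $(6rm/n)^{n+1}$ nondegenerate local minima. If $m$ is unrestricted, the objective along the manifold can approximate the square of any $\mathcal C^2$ function with a zero, in the $\mathcal C^2$ norm on a bounded convex domain.

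**Key words.** Eigenvalue optimization, multiplicity oracle, projected Newton method, spurious local minimum, algebraic degree, semidefinite programming (SDP).

## 1. Introduction

We consider the convex eigenvalue program

$$\text{minimize}\quad f(x)=\lambda_1(\mathcal A(x)),\quad x\in\mathbb R^n, \tag{1}$$

where $\mathcal A:\mathbb R^n\to\mathbb S^m$ is affine, together with the smooth program

$$\begin{array}{ll}\text{minimize}&\frac1r\sum_{i=1}^r\lambda_i(\mathcal A(x))\\ \text{subject to}&\mathcal A(x)\in\mathcal M_r.\end{array} \tag{2}$$

Here $\mathcal M_r$ is the manifold of symmetric matrices whose maximum eigenvalue has multiplicity $r$. Its codimension is $p=r(r+1)/2-1$. If $r$ is the multiplicity at a solution $\bar x$ of (1), then $\bar x$ solves (2). Under regularity conditions, Newton's method for (2) then converges to $\bar x$ locally at a quadratic rate.

This approach was developed by Overton [16,17], Shapiro and Fan [18] and Oustry [15], among others. Noll and Apkarian [13] treat nonconvex programs as well. They obtain $r$ from a heuristic *oracle*, analyze a projected Newton method, and safeguard it by first-order Cauchy steps. Local identification of $r$ is studied by Bareilles, Iutzeler and Malick [1].

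We ask how far the local results of [13] extend when the oracle is right and the original program is convex. For $r=1$, every local minimum of (2) solves (1). For $r\ge2$ we prove the following.

* Convexity of (1) does not control the shape of (2). Along the feasible manifold, $f-\min f$ can be $\mathcal C^2$-close to $\psi^2$ on a bounded convex parameter domain, for any $\mathcal C^2$ function $\psi$ with a zero there. The order $m$ depends on $\psi$ and on the accuracy (Theorem 1).
* If $n\ge2p$ and $m\ge24n/r$, the largest possible number of nondegenerate local minima of (2) lies between
$$\Big(\frac{rm}{68\,n}\Big)^{n+1}\quad\text{and}\quad\Big(\frac{6\,rm}{n}\Big)^{n+1}. \tag{3}$$
The lower bound is reached on the connected component of the feasible manifold through $\bar x$ (Theorem 2 and Proposition 1).

In our examples the oracle is correct throughout an open convex set containing $\bar x$ and the constructed minima. Transversality holds at every feasible point of this set. Each of the constructed minima attracts the local Newton methods of [13] quadratically.

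It is known that (2) can have non-optimal critical points; Overton [16] leaves them by splitting the multiple eigenvalue. For generic data, the complex critical points of given rank are counted by the algebraic degree of semidefinite programming, studied by Nie, Ranestad and Sturmfels [11]. Fawzi and Safey El Din [7] apply Bézout's theorem to the optimality conditions, and our upper bound is a variant of their argument. These counts do not say how many critical points are real, belong to the *largest* eigenvalue, and are local minima.

When $n=p$, transversal feasible points of (2) are isolated and correspond to vertices of a spectrahedron. See [5,14,4] for $n=r=2$ and $m=4,5$. Our contribution concerns connected manifolds of positive dimension, where the local minima come from oscillation of the objective. We know of no earlier lower bound in this setting. Spurious minima also occur in the Burer–Monteiro method [20], but that method restricts the rank of the dual matrix and leads to a different program.

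The paper is organized as follows. Section 3 collects the regularity conditions, and Section 4 proves the upper bound. Sections 5 and 6 show how to build a given system of equations into a pencil of small order. The two theorems are proved in Sections 7 and 8. Section 9 returns to the algorithms.

## 2. Notation

The space $\mathbb S^m$ of real symmetric matrices carries the scalar product $X\bullet Y=\operatorname{tr}(XY)$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. A *pencil* is an affine map into $\mathbb S^m$, and pencils are compared through their coefficients. The linear part of $\mathcal A$ is $A$.

We write $\mathcal N_r=\{x:\mathcal A(x)\in\mathcal M_r\}$. The objectives of (1) and (2) agree on $\mathcal N_r$. A zero of a smooth map is *simple* if the derivative there is injective. Points of $\mathbb R\times\mathbb R^n$ are written $\xi=(\theta,x)$.

## 3. The smooth program

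Let $x\in\mathcal N_r$, and let the columns of $Q$ be an orthonormal basis of the leading eigenspace of $\mathcal A(x)$. *Transversality* at $x$ means that
$$(\delta\theta,\delta x)\mapsto\delta\theta\, I_r-Q^\top(A\,\delta x)Q$$
maps onto $\mathbb S^r$. Then $\mathcal N_r$ is a manifold of dimension $n-p$ near $x$. We call $x$ a *nondegenerate local minimum* of (2) if, in addition, it is a critical point of $f|_{\mathcal N_r}$ with positive definite Hessian. *Strict complementarity* means that some $Y\succ0$ satisfies $Y\bullet Q^\top(A\,\delta x)Q=0$ for all $\delta x$.

The oracle used in [13], due to Overton [17], has a tolerance $\tau>0$. At $x$ it returns the number $r$ for which the eigenvalues of $\mathcal A(x)$ satisfy

$$\lambda_1-\lambda_r\le\tau\max(1,|\lambda_1|)<\lambda_1-\lambda_{r+1}. \tag{4}$$

**Definition 1.** *Let $r$ and $\tau$ be given, and let $\Omega\subset\mathbb R^n$ be open and convex. The pair $(\mathcal A,\Omega)$ is favorable if*

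1. *(4) holds at every $x\in\Omega$;*
2. *transversality holds at every $x\in\mathcal N_r\cap\Omega$;*
3. *$f$ has a unique minimizer $\bar x$ on $\mathbb R^n$, which lies in $\mathcal N_r\cap\Omega$, is a nondegenerate local minimum of (2), and satisfies strict complementarity.*

We describe $\mathcal N_r$ by Schur complements. For a pencil $L(\xi)$ write

$$L=\begin{pmatrix}P&B^\top\\ B&K\end{pmatrix},\qquad S=P-B^\top K^{-1}B,\qquad U=\begin{pmatrix}I_r\\-K^{-1}B\end{pmatrix}, \tag{5}$$

where $P$ has order $r$. We use $S$ only where $K\succ0$. There each function $y^\top S(\xi)y$ is concave, being a minimum of affine functions. Moreover $S'(\xi)\delta\xi=U^\top(L'\delta\xi)U$.

We call the order of $K$ the *cost* of $S$. A sum of Schur complements is a Schur complement, and the costs add: one adds the blocks $P$, stacks the blocks $B$, and takes the direct sum of the blocks $K$.

**Lemma 1.** *Suppose $M=\partial L/\partial\theta\succ0$, and let $\ell$ be a linear form with $\partial\ell/\partial\theta=1$. Then*
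$$\mathcal A(x)=\ell(\xi)I-M^{-1/2}L(\xi)M^{-1/2} \tag{6}$$
*does not depend on $\theta$, and $L(\xi)\succeq0$ if and only if $\ell(\xi)\ge f(x)$. If $K(\xi)\succ0$, then $S(\xi)=0$ if and only if $x\in\mathcal N_r$ and $\ell(\xi)=f(x)$. In that case*
$$S'(\xi)\delta\xi=T^\top\big(\ell(\delta\xi)I_r-Q^\top(A\,\delta x)Q\big)T \tag{7}$$
*for an invertible $T$. Thus transversality is equivalent to surjectivity of $S'(\xi)$.*

*Proof.* The first two claims follow from (6). For $K\succ0$, the equation $S=0$ says that $L$ is positive semidefinite of corank $r$. Its kernel is then spanned by the columns of $U$, so $M^{1/2}U=QT$ with $T$ invertible. Substituting this in $S'\delta\xi=U^\top(L'\delta\xi)U$ gives (7). ∎

## 4. An upper bound

**Proposition 1.** *For every affine $\mathcal A$, the number of nondegenerate local minima of (2) is at most*
$$2^{n+1}\binom{rm}{n+1}\le\Big(\frac{6rm}{n}\Big)^{n+1}.$$

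*Proof.* Take finitely many such minima, and put $L(\theta,x)=\theta I-\mathcal A(x)$. After a generic orthogonal change of basis, $K\succ0$ at all the corresponding points $(f(x),x)$. By Lemma 1, each minimum gives a solution $(\xi,Y)$, with nonsingular Jacobian, of
$$S(\xi)=0,\qquad S'(\xi)^\star Y=b, \tag{8}$$
where $b=(1,0,\dots,0)$.

Near these solutions, $(\xi,Y)\mapsto S'(\xi)^\star Y$ is a local diffeomorphism from $\{S=0\}\times\mathbb S^r$ to $\mathbb R^{n+1}$. After a small generic change of $b$, the solutions therefore persist, and each $Y$ has nonzero leading principal minors. Hence $Y=TT^\top$ with $T$ complex, lower triangular and invertible.

Put $V=UT$. We regard $V$ as an unknown $m\times r$ matrix with lower triangular top block, so it has $\nu=rm-r(r-1)/2$ free entries. The pair $(\xi,V)$ solves
$$(L(\xi)V)_{ij}=0\quad(i>r\ \text{ or }\ i\le j),\qquad \operatorname{tr}\Big(V^\top\frac{\partial L}{\partial\xi_l}V\Big)=b_l\quad(1\le l\le n+1). \tag{9}$$

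This complex solution is isolated. Indeed, at a nearby solution with top block $T$, the equations with $i>r$ force $V=UT$. The equations with $i\le j$ then say that $ST$ is strictly lower triangular. So is $S=(ST)T^{-1}$, and symmetry gives $S=0$. Thus $(\xi,TT^\top)$ solves (8), which determines $\xi$ and $T$ locally.

System (9) has $\nu$ equations of bidegree at most $(1,1)$ in $(\xi,V)$ and $n+1$ of bidegree at most $(0,2)$. By the multihomogeneous Bézout theorem [10], the number of its isolated solutions is at most the coefficient of $\alpha^{n+1}\beta^\nu$ in $(\alpha+\beta)^\nu(2\beta)^{n+1}$. This coefficient is $2^{n+1}\binom{\nu}{n+1}$. Finally, use $\nu\le rm$, $\binom ab\le(ea/b)^b$ and $2e<6$. ∎

## 5. Polynomial matrices of small size

A polynomial matrix $G$ has *size at most $\sigma$* if
$$G=D+C(I-N)^{-1}B, \tag{10}$$
where $B,C,D,N$ are affine and $N$ is strictly lower triangular of order $\sigma$. This is the algebraic branching program model; see [12]. Equivalently, there is an acyclic graph with $\sigma$ inner nodes and affine edge labels such that $G_{ij}$ is the sum, over the paths from source $j$ to sink $i$, of the products of the labels.

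The following rules are read off from the graph.

* Transposition, scaling, affine substitution and addition of an affine matrix do not increase the size.
* Sizes add when matrices are added or arranged as blocks.
* For a product $G_1G_2$, the sizes add, plus the number of rows of $G_2$.
* A polynomial of degree at most $i$ in $w$ and $j$ in $t$ has size at most $i+j$. Use $i$ nodes for the powers of $w$ and $j$ nodes for Horner's scheme in $t$.

In particular, every polynomial matrix has finite size.

The next lemma provides matrices with many real zeros. The idea of following solutions from a squarefree Gröbner degeneration is taken from Huber, Sottile and Sturmfels [9].

**Lemma 2.** *For integers $a,b\ge1$ and real $\kappa>0$, there is a polynomial map $G:\mathbb R^{ab}\to\mathbb R^{a\times b}$ of size at most $\kappa(a+b-1)$ with at least $\kappa^{ab}$ simple zeros.*

*Proof.* For $\kappa<1$, take a linear isomorphism. Otherwise put $\sigma=\lfloor\kappa\rfloor(a+b-1)$, and let $Z$ be a matrix of unknowns of format $(\sigma+a)\times(\sigma+b)$.

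1) We use the following classical facts [2,3,8,19]. The minors of $Z$ of order $\sigma+1$ generate a prime ideal of codimension $ab$ and degree
$$\nu=\prod_{i=1}^a\prod_{j=1}^b\frac{\sigma+i+j-1}{i+j-1}.$$
They form a Gröbner basis for a term order in which their leading terms are the products along their main diagonals. Note that $\nu\ge(1+\lfloor\kappa\rfloor)^{ab}\ge\kappa^{ab}$.

Put $Z^\epsilon=(\epsilon^{(i-j)^2}Z_{ij})$. For a minor $\mu$, divide $\mu(Z^\epsilon)$ by the largest possible power of $\epsilon$, and call the result $\tilde\mu(Z,\epsilon)$. By the strict rearrangement inequality, $\tilde\mu(Z,0)$ is the diagonal product.

Let $\mathcal V$ be the complex Zariski closure of $\{(Z,\epsilon):\epsilon\neq0,\ \operatorname{rank}Z^\epsilon\le\sigma\}$. It is irreducible of codimension $ab$. By Gröbner degeneration [6, Section 15.8], its fiber at $\epsilon=0$ is defined by the diagonal products, and these generate an ideal with the same Hilbert function as the minors. The products are squarefree. Hence the fiber is a union of coordinate subspaces of codimension at least $ab$, and exactly $\nu$ of them have codimension $ab$.

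2) Let $E$ be the set of $ab$ positions that vanish on one of these $\nu$ subspaces. Then $E$ meets the diagonal of every minor, and no proper subset of $E$ does. For each $e\in E$ there is consequently a minor $\mu_e$ whose diagonal meets $E$ only in $e$. In particular $E$ lies in the band $-a<j-i<b$, which contains all these diagonals.

In this band choose real affine functions $Z_{ij}(z)$ of $z\in\mathbb R^{ab}$ in general position. Thus any $ab$ of them have a unique common zero, at which none of the others vanishes. Put $Z_{ij}=1$ for $j-i=b$, and $Z_{ij}=0$ in the remaining positions.

The common zero $z_E$ of the functions indexed by $E$ is a simple solution of $\tilde\mu_e(Z(z),0)=0$, $e\in E$. For small $\epsilon>0$ it continues to a real simple solution $z_E(\epsilon)$ of $\tilde\mu_e(Z(z),\epsilon)=0$, $e\in E$. These $\nu$ points are distinct.

Near $(Z(z_E),0)\in\mathcal V$, the equations $\tilde\mu_e(Z,\epsilon)=0$, $e\in E$, define a complex manifold of codimension $ab$. This manifold contains the germ of $\mathcal V$, which has the same dimension, so the two coincide locally. It follows that $Z(z_E(\epsilon))^\epsilon$ has rank at most $\sigma$.

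3) The upper right $\sigma\times\sigma$ block of $Z(z)^\epsilon$ is lower triangular with constant nonzero diagonal. Its Schur complement $G(z)$ is therefore an $a\times b$ matrix of the form (10), and it vanishes at each $z_E(\epsilon)$.

Block elimination shows that every minor of $Z(z)^\epsilon$ of order $\sigma+1$ lies in the ideal generated by the entries of $G$. The $ab$ minors $\mu_e$ have independent differentials at $z_E(\epsilon)$. Hence so do the $ab$ entries of $G$. ∎

The diagonal entries of a Schur complement are concave. An off-diagonal block is not restricted in this way, and after rescaling it can approximate any polynomial matrix.

**Lemma 3.** *Let $G$ be an $a\times b$ polynomial matrix of size at most $\sigma$. There are pencils $L_\epsilon$ tending to $\operatorname{diag}(0_{a+b},I_\sigma)$ as $\epsilon\downarrow0$ whose Schur complements $S_\epsilon\in\mathbb S^{a+b}$ satisfy*
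$$S_\epsilon\to0,\qquad\epsilon^{-\sigma-1}(S_\epsilon)_{12}\to G$$
*in $\mathcal C^2$ on compact sets. Here $(S_\epsilon)_{12}$ is the upper right $a\times b$ block.*

*Proof.* Use (10), and put $\Delta=\operatorname{diag}(\epsilon,\dots,\epsilon^\sigma)$. The matrices
$$B_\epsilon=\Delta B,\qquad C_\epsilon=\epsilon^{\sigma+1}C\Delta^{-1},\qquad N_\epsilon=\Delta N\Delta^{-1}$$
tend to zero. Define
$$L_\epsilon=\begin{pmatrix}0&\epsilon^{\sigma+1}D&-C_\epsilon\\ \epsilon^{\sigma+1}D^\top&0&B_\epsilon^\top\\-C_\epsilon^\top&B_\epsilon&I-N_\epsilon-N_\epsilon^\top\end{pmatrix}.$$
Then $S_\epsilon\to0$, and
$$\epsilon^{-\sigma-1}(S_\epsilon)_{12}=D+C\big(I-N-\Delta^{-2}N^\top\Delta^2\big)^{-1}B.$$
Since $N^\top$ is strictly upper triangular, $\Delta^{-2}N^\top\Delta^2=O(\epsilon^2)$. ∎

## 6. The model program

We now assign an equation to each of the $p+1$ independent entries of $S$. Lemma 3 produces diagonal blocks that may be much larger than the off-diagonal block we want. The order in which the entries are treated therefore matters.

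Let $r\ge2$ and $s=\lfloor r/2\rfloor$. Put $J=\{1,\dots,s\}$ and $i'=s+i$. Define $\pi(i)=\pi(i')=i$ for $i\in J$, and $\pi(r)=1$ if $r$ is odd.

Split $J$ into two intervals whose lengths differ by at most one, and continue until only singletons remain. The first split has depth $0$. With a split into $J_1,J_2$ associate four *rectangles* of the same depth,
$$J_1\times J_2,\qquad J_1'\times J_2',\qquad J_1\times J_2',\qquad J_1'\times J_2.$$
List all rectangles by decreasing depth. If $r$ is odd, append $J\times\{r\}$ and $J'\times\{r\}$, with depth $0$. The list has two properties.

* Every unordered pair of distinct indices, except the pairs $\{i,i'\}$, occurs in exactly one rectangle.
* Every pair contained in one side of a rectangle occurs in an earlier rectangle.

Let $\Omega\subset\mathbb R^n$ be a bounded open convex set containing $0$. A *model* consists of the following data.

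* Linear functions $t_1,\dots,t_s$ of $\xi$, such that $t_i-\theta$ depends only on $x$ and $\sum_{j=1}^rt_{\pi(j)}=r\theta$.
* Linear functions $w_1,\dots,w_s$ of $x$, and affine functions $z_j,\zeta_j$ of $x$ for $s<j\le r$.
* Functions of one variable
$$c(w)=\sum_{l=1}^k\frac{w^2}{a_l(w)},\qquad\rho(z)=\alpha_0+\sum_{l=1}^k\frac{\alpha_l}{a_l(z)},$$
where the $\alpha_l$ are real, the $a_l$ are affine, and all $a_l(w_i)$ and $a_l(z_j)$ are positive on $\bar\Omega$.
* For each rectangle $R$, a polynomial matrix $G_R(\xi)$ of the same format and of size at most $\sigma_R$.
* An $s\times s$ polynomial matrix $G_0(\xi)$ of size at most $\sigma_0$.

The model program is

$$\begin{array}{lll}\text{minimize}&\theta\\ \text{subject to}&t_i-c(w_i)=0,&1\le i\le s,\\ &\zeta_j-\rho(z_j)=0,&s<j\le r,\\ &G_R(\xi)=0,&\text{for all rectangles }R,\\ &G_0(\xi)_{ii}=0,&1\le i\le s.\end{array} \tag{11}$$

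We write its $p+1$ constraints as $\Phi(\xi)=0$. Choose $\theta_0$ so large that, for $x\in\bar\Omega$, all $t_i-c(w_i)$ are positive at $\theta=\theta_0$ and negative at $\theta=-\theta_0$. Put $\mathbb B=[-\theta_0,\theta_0]\times\bar\Omega$.

**Proposition 2.** *Suppose $\Phi(0)=0$, and $\Phi'$ is surjective at every zero of $\Phi$ in $\mathbb B$. Let $\tau>0$ and*
$$m\ge r+3kr+\lceil n/r\rceil+\sigma_0+\sum_R\sigma_R. \tag{12}$$
*For all small $\eta>0$ there are a pencil $\mathcal A_\eta:\mathbb R^n\to\mathbb S^m$, a smooth map $\Phi_\eta$ and a linear form $\ell_\eta$ such that:*

1. *$(\mathcal A_\eta,\Omega)$ is favorable, with $\bar x=0$.*
2. *$\Phi_\eta(0)=0$. As $\eta\to0$, we have $\Phi_\eta\to\Phi$ in $\mathcal C^2(\mathbb B)$ and $\ell_\eta\to\theta$.*
3. *The projection $\xi\mapsto x$ is a diffeomorphism from $\{\xi\in\operatorname{int}\mathbb B:\Phi_\eta(\xi)=0\}$ onto $\mathcal N_r\cap\Omega$. On this set $\ell_\eta(\xi)=f(x)-f(0)$.*

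*Proof.* In parts 1) and 2), $\mathcal C^2$ norms refer to a fixed compact neighborhood of $\mathbb B$ on which all $a_l(w_i)$ and $a_l(z_j)$ are positive.

1) *The diagonal.* Write $\rho=\alpha_0+\rho_+-\rho_-$ by sorting the terms $\alpha_l/a_l$ according to the sign of $\alpha_l$. For $\epsilon_0>0$, let $S^0$ be diagonal with entries
$$S^0_{ii}=t_i-c(w_i)-\epsilon_0\sum_{j>s,\ \pi(j)=i}\rho_-(z_j)\qquad(i\le s),$$
$$S^0_{jj}=S^0_{\pi(j)\pi(j)}+\epsilon_0\big(\zeta_j-\rho(z_j)\big)\qquad(j>s).$$
In the second line the term $\rho_-(z_j)$ cancels. Each entry is thus an affine function minus at most $3k$ terms of the form $w^2/a_l(w)$ or $\epsilon_0|\alpha_l|/a_l(z)$. So $S^0$ is a Schur complement of cost at most $3kr$.

As $\epsilon_0\to0$, the entries $S^0_{ii}$ tend to the first group of constraints in (11). The quotients $(S^0_{jj}-S^0_{\pi(j)\pi(j)})/\epsilon_0$ equal the second group.

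2) *The other entries.* Go through the list of rectangles. For each $R$, add the Schur complement that Lemma 3 gives for $G_R$, placed on the two sides of $R$. Then do the same with $G_0$ on $J\times J'$. Finally add $-\epsilon_*^2W(x)^\top W(x)$, where $W:\mathbb R^n\to\mathbb R^{\lceil n/r\rceil\times r}$ is linear and injective. This last term has cost $\lceil n/r\rceil$.

Call the sum $S$. By (12), after padding $K$ with an identity block, it is the Schur complement of a pencil $L$ of order $m$.

Each stage has its own small parameter. Define a linear isomorphism $\Lambda:\mathbb S^r\to\mathbb R^{p+1}$ by listing

* the diagonal entries and quotients from part 1);
* the entries of each rectangle, with the scaling factor of Lemma 3 for its stage;
* the entries $(i,i')$, with the scaling factor for $G_0$.

When a rectangle is treated, its entries are still identically zero, by the two properties of the list. The same holds for the entries $(i,i')$ when $G_0$ is treated. Each stage therefore approximates its own constraints as closely as we wish. Its contribution to all entries tends to zero with its parameter, while the scaling factors of earlier stages are already fixed.

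Choosing the parameters one after another, we obtain
$$\|\Lambda S-\Phi\|_{\mathcal C^2}=O(\eta),\qquad\|L-L_\infty\|=O(\eta). \tag{13}$$
Here $L_\infty$ is the pencil with all parameters zero. Its block $K_\infty$ is diagonal, with entries among $a_l(w_i)$, $a_l(z_j)$ and $1$. Moreover
$$S_\infty=\operatorname{diag}\big(t_{\pi(j)}-c(w_{\pi(j)})\big),\qquad\frac{\partial L_\infty}{\partial\theta}=\operatorname{diag}(I_r,0),\qquad L_\infty(0)=\operatorname{diag}(0,K_\infty(0)).$$

Since $\Phi(0)=0$ and $S_\infty(0)=0$, subtracting the constant $S(0)$ from the block $P$ preserves (13). We may thus assume $S(0)=0$. All summands of $S$ have concave trace, so
$$\operatorname{tr}S''(0)[\xi,\xi]\le-2\epsilon_*^2\|W(x)\|^2, \tag{14}$$
with the Frobenius norm on the right.

3) *The eigenvalue program.* Put $\tilde L(\xi)=L(\xi)+\sqrt\eta\,\theta L(0)$. Its Schur complement is
$$\tilde S(\xi)=(1+\sqrt\eta\,\theta)\,S\Big(\frac{\xi}{1+\sqrt\eta\,\theta}\Big).$$
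Because $S(0)=0$, the maps $\tilde S$ and $S$ agree to second order at $0$. For small $\eta$,
$$M=\frac{\partial\tilde L}{\partial\theta}=\operatorname{diag}\big(I_r,\sqrt\eta\,K_\infty(0)\big)+O(\eta)\succ0. \tag{15}$$

Define $\Phi_\eta=\Lambda\tilde S$ and $\ell_\eta(\xi)=\omega^{-1}\operatorname{tr}(S'(0)\xi)$, where $\omega$ is chosen so that $\partial\ell_\eta/\partial\theta=1$. Since $\operatorname{tr}(S_\infty'(0)\xi)=r\theta$, we have $\omega\to r$. Item 2 follows from (13).

Define $\mathcal A$ from $\tilde L$ and $\ell_\eta$ by (6). For small $\eta$, the lower right block of $\tilde L$ is positive definite on $\mathbb B$. Also $\tilde S(\theta_0,x)\succ0$ and $\tilde S(-\theta_0,x)\prec0$ for $x\in\bar\Omega$. Hence the solution $\theta$ of $\ell_\eta(\theta,x)=f(x)$ lies in $(-\theta_0,\theta_0)$.

By compactness, $\Phi_\eta'$ is surjective at every zero of $\Phi_\eta$ in $\mathbb B$ when $\eta$ is small. Lemma 1 now gives transversality on $\mathcal N_r\cap\Omega$, together with $f(0)=0$ and item 3. The inverse of the projection is smooth because $f$ is smooth on $\mathcal N_r$.

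4) *The solution.* Let $U$ be the kernel basis (5) of $\tilde L(0)$. For all $\xi\in\mathbb R^{n+1}$,
$$\operatorname{tr}\big(U^\top\tilde L(\xi)U\big)=\omega\,\ell_\eta(\xi). \tag{16}$$
Thus $\tilde L(\xi)\succeq0$ implies $\ell_\eta(\xi)\ge0$, so $0$ minimizes $f$ globally. Taking the trace in (7) at $0$, in directions with $\ell_\eta(\delta\xi)=0$, gives strict complementarity with $Y=TT^\top$.

On the manifold $\tilde S=0$ we have $\|\xi\|=O(\|x\|)$, since $f$ is Lipschitz. Expanding $\operatorname{tr}\tilde S=0$ and using (14) gives
$$\omega f(x)\ge\epsilon_*^2\|W(x)\|^2-O(\|x\|^3)$$
for $x\in\mathcal N_r$ near $0$. So $0$ is a nondegenerate local minimum of (2).

If $x$ is any minimizer of $f$ and $\ell_\eta(\xi)=0$, then $\tilde L(\xi)\succeq0$, and (16) forces $\tilde L(\xi)U=0$. The multiplicity at $x$ is therefore at least $r$, and minimizers near $0$ lie in $\mathcal N_r$. Hence $0$ is an isolated minimizer of $f$. By convexity it is the only one.

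5) *The oracle.* Let $x\in\bar\Omega$ and $\xi=(\theta_0,x)$, so that $\tilde L(\xi)\succ0$. The numbers $\mu_j=\ell_\eta(\xi)-\lambda_j(\mathcal A(x))$ are the generalized eigenvalues of $(\tilde L(\xi),M)$ in increasing order. They are positive.

By (15), the upper left block of $M$ tends to $I_r$. The Courant–Fischer principle on $\mathbb R^r\times\{0\}$ gives $\mu_r=O(1)$. The lower right block of $M$ tends to $0$, while that of $\tilde L(\xi)$ tends to $K_\infty(\xi)\succ0$. The same principle on $\{0\}\times\mathbb R^{m-r}$ gives $\mu_{r+1}\to\infty$. Both estimates are uniform on $\bar\Omega$.

Hence $|\lambda_j|\le C_0$ for $j\le r$, with $C_0$ independent of $\eta$, while $\lambda_{r+1}\to-\infty$. For small $\eta$, the pencil $\mathcal A_\eta=\mathcal A+(C_0+2C_0/\tau)I$ satisfies (4) on $\Omega$. The shift does not affect the other conclusions. ∎

## 7. Loss of convexity

Our first application ignores the order of the pencil.

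**Theorem 1.** *Let $r\ge2$, $n>p$ and $\tau,\epsilon>0$. Let $V\subset\mathbb R^{n-p}$ be bounded, open and convex, and let $\psi\in\mathcal C^2(\mathbb R^{n-p})$ vanish at some $\bar v\in V$. Then, for some $m$, there is a favorable pair $(\mathcal A,\Omega)$ such that $\mathcal N_r\cap\Omega$ is the graph of a smooth map $\chi:V\to\mathbb R^p$, the solution is $\bar x=(\bar v,\chi(\bar v))$, and*
$$\big\|f(\cdot,\chi(\cdot))-f(\bar x)-\psi^2\big\|_{\mathcal C^2(V)}<\epsilon.$$

*Proof.* By translation and $\mathcal C^2$ approximation on $\bar V$, we may assume that $\bar v=0$ and that $\psi$ is a polynomial with $\psi(0)=0$.

Put $q=p+1-2s$. Use the variables $x=(v,\hat t,w,\zeta)$, with $w\in\mathbb R^s$, $\zeta\in\mathbb R^q$, and $\hat t$ in the hyperplane $\sum_j\hat t_{\pi(j)}=0$ of $\mathbb R^s$. Set $t_i=\theta+\hat t_i$.

In (11) take $k=1$, $c(w)=w^2$, $\rho=0$, $z_j=0$ and $G_0=\operatorname{diag}(w_i-\psi(v))$. Let the $\zeta_j$ and the entries of the $G_R$ be the $q$ coordinates of $\zeta$. For each $v$, the constraints have the unique solution
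$$w_i=\psi(v),\qquad\hat t=0,\qquad\zeta=0,\qquad\theta=\psi(v)^2.$$
Their Jacobian with respect to $(\theta,\hat t,w,\zeta)$ is invertible.

Let $\Omega$ be the product of $V$ and an open ball containing these points $(\hat t,w,\zeta)$ for all $v\in\bar V$. Apply Proposition 2. By compactness and the implicit function theorem, for small $\eta$ and each $v\in\bar V$ the system $\Phi_\eta=0$ has a unique solution in $\mathbb B$. As a function of $v$, it converges in $\mathcal C^2$ to the solution above. Since $\ell_\eta\to\theta$, the claim follows from item 3 of the proposition. ∎

**Remark.** On a compact subset of $V\setminus\{\bar v\}$, every $\mathcal C^2$ function equals such a $\psi^2$ up to an additive constant. Away from the solution, the objective of (2) can therefore approximate an arbitrary $\mathcal C^2$ function.

## 8. Counting the local minima

To reach the exponent in Proposition 1, each of the $n+1$ variables of the model must contribute a factor of order $rm/n$. We obtain this by composing the constraints with one another. The constraint $t=c(w)$ is convex and cannot oscillate, but its degree can still be used.

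**Lemma 4.** *Let $c(w)=\sum_{l=1}^kw^2/(l+1-w)$. There is a polynomial $g(w,t)$ of size at most $3k-2$ such that $\gamma(w)=g(w,c(w))$ has at least $k^2$ zeros in $(0,1)$ with $\gamma'>0$. Moreover, $\gamma$ has only simple zeros in $[-1,1]$ and does not vanish at $-1$, $0$ or $1$.*

*Proof.* The $2k^2$ functions $w^ic(w)^j$ with $0\le i<k$ and $0\le j<2k$ are linearly independent. Indeed, in a nontrivial relation the coefficient of the highest power of $c$ would be a nonzero polynomial of degree less than $k$ vanishing at the $k$ finite poles of $c$.

These functions are analytic on $(0,1)$, so their Wronskian is nonzero at some point there. By Rolle's theorem and compactness, no nontrivial combination has $2k^2$ zeros, counted with multiplicity, in a sufficiently short interval about that point.

Choose a nontrivial combination $\gamma$ vanishing at $2k^2-1$ distinct points of this interval. These zeros are simple. After a change of sign, at least $k^2$ of them have $\gamma'>0$. Adding a small generic constant gives the remaining properties. The size is at most $(k-1)+(2k-1)$. ∎

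**Theorem 2.** *Let $r\ge2$, $n\ge r(r+1)-2$, $m\ge24n/r$ and $\tau>0$. There is a favorable pair $(\mathcal A,\Omega)$, with $\mathcal A:\mathbb R^n\to\mathbb S^m$, such that the connected component of $\mathcal N_r\cap\Omega$ through $\bar x$ contains at least*
$$\Big(\frac{rm}{68\,n}\Big)^{n+1}$$
*nondegenerate local minima of (2) that do not solve (1).*

*Proof.* Put $k=\lfloor rm/(24n)\rfloor\ge1$, $q=p+1-2s$ and $u=n-2p+s-1\ge0$. Use the variables
$$x=(\hat t,w,y,z,\zeta,v),\qquad w,y\in\mathbb R^s,\quad z,\zeta\in\mathbb R^q,\quad v\in\mathbb R^u,$$
with $\hat t$ and $t$ as in the proof of Theorem 1. The dimensions match, since
$$3s+2q+u=n+1. \tag{17}$$
Take $a_l(w)=l+1-w$, and let $c,g,\gamma$ be as in Lemma 4.

1) *Two maps with many zeros.* Let $\rho$ be a polynomial of degree $k$ with $k$ simple zeros in $(-1,1)$, divided by $a_1\cdots a_k$. By partial fractions, $\rho$ has the form required in (11). For a rectangle $R$ of depth $j$, let $\Gamma_R$ be the map of Lemma 2 with the format of $R$ and $\kappa=2^{-j}k$.

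Apply $r-s$ copies of $\rho$ and all the $\Gamma_R$ to disjoint groups of coordinates of $z$. This defines a map $\Gamma$ with $q$ variables and $q$ components.

An interval at depth $j$ has at most $\lceil2^{-j}s\rceil$ elements. So at most $2^{-j}s^2/2$ pairs in $J$ are separated at depth $j$ or more. Summing over $j\ge1$ and over the four kinds of rectangles gives $\sum_R\operatorname{depth}(R)\,|R|\le2s^2$. Therefore $\Gamma$ has at least $2^{-2s^2}k^q$ simple zeros.

Next write $q+u=as+b$ with $0\le b<s$. Here $a\ge1$, because $q\ge r-s\ge s$. Apply Lemma 2 with $\kappa=k$ to the format $a\times s$ and, if $b>0$, to the format $1\times b$. Use disjoint groups of the variables $(\zeta,v)$, and stack the two matrices, padding with zeros. We obtain a matrix $H(\zeta,v)$ with $s$ columns, at most $a+1$ rows, size at most $k(a+2s-2)$, and at least $k^{q+u}$ simple zeros.

Multiply $\Gamma$, and with it $\rho$ and the $\Gamma_R$, by a large constant. By the inverse function theorem, the $\zeta$-component of each of these zeros of $H$ then has a regular preimage near each of the simple zeros of $\Gamma$. Consequently $(z,v)\mapsto H(\Gamma(z),v)$ has at least
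$$2^{-2s^2}k^{2q+u} \tag{18}$$
simple zeros. Choose a bounded open box for $(z,v)$ containing them, in which the arguments of $\rho$ range over $(-1,1)$. Choose a bounded open box for $\zeta$ containing the values of $\Gamma$ on the closure of the first box.

2) *The model.* Choose $\delta>0$ such that $|\gamma|>2\delta$ at $-1,0,1$ and at all critical points of $\gamma$ in $[-1,1]$. Scale $H$ so that the functions $h_i=(H^\top H)_{ii}$ take values in $[0,\delta]$ on the closed boxes.

Let $\beta=\delta T_{2k+1}$, where $T_{2k+1}$ is the Chebyshev polynomial. Its critical values are $\pm\delta$, and it has $k$ nondegenerate local minima.

In (11) take $G_R=\zeta_R-\Gamma_R(z_R)$ and
$$G_0=\operatorname{diag}\big(g(w_i,t_i)-\beta(y_i)\big)-H^\top H.$$
The constraints are equivalent to
$$t_i=c(w_i),\qquad\zeta=\Gamma(z),\qquad\gamma(w_i)=\beta(y_i)+h_i(\zeta,v). \tag{19}$$
Let the $w_i$ range over $(-1,1)$. For $y$ and $\hat t$ take bounded open convex sets containing all values that (19) allows when the other variables lie in their closed boxes. The product of all these domains is $\Omega$.

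The first two groups in (19) are solved for $t$ and $\zeta$. In the last group, $\beta'(y_i)=0$ implies $|\gamma(w_i)|\le2\delta$, and hence $\gamma'(w_i)\ne0$. So $\Phi'$ is surjective at every zero in $\mathbb B$.

3) *Connectedness.* Fix $h\in[0,\delta]$, and consider the plane curve $\gamma(w)-h=\beta(y)$ with $|w|<1$. The set where $|\gamma-h|\le\delta$ consists of finitely many closed intervals inside $(-1,1)$. On each of them, $\gamma-h$ runs strictly monotonically between $-\delta$ and $\delta$. Over such an interval the curve is a graph over $y\in[-1,1]$.

Over each complementary interval the curve is a graph over $w$, because $\beta$ maps $\{|y|>1\}$ homeomorphically onto $\mathbb R\setminus[-\delta,\delta]$. Consecutive pieces join at $y=\pm1$. Thus the curve is connected.

The feasible set of (19) projects onto the $(z,v)$-box, and each fiber is a product of $s$ such curves. Since $|\gamma(0)|>2\delta$, setting $w=0$ determines a continuous section of this projection. The feasible set is therefore connected.

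On this section $t=w=0$. After a translation in $(y,z,\zeta,v)$, which we suppress in the notation, we may assume $\Phi(0)=0$.

4) *The local minima.* Let $(z,v)$ be one of the zeros counted in (18), and let each $y_i$ be one of the $k$ local minima of $\beta$. For each $i$, choose one of the $k^2$ zeros of $\gamma$ from Lemma 4. Let $w_i$ be the solution of $\gamma(w_i)=-\delta$ in the interval of $\{|\gamma|\le\delta\}$ containing that zero. Then $w_i\in(0,1)$, $\gamma'(w_i)>0$ and $c'(w_i)>0$.

Near the resulting feasible point, $(y,z,v)$ are coordinates on the feasible manifold, and
$$\theta=\frac1r\sum_{j=1}^r(c\circ\gamma^{-1})\Big(\beta(y_{\pi(j)})+h_{\pi(j)}(\Gamma(z),v)\Big),$$
with the appropriate local inverses of $\gamma$. Each outer function has positive derivative, and each inner function has a local minimum at our point. So the gradient of $\theta$ vanishes, and its Hessian dominates a positive multiple of the Hessian of
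$$\sum_{i=1}^s\beta(y_i)+\|H(\Gamma(z),v)\|^2.$$
The latter is positive definite. By (17) and (18), the model has at least $2^{-2s^2}k^{n+1}$ nondegenerate local minima, all different from $0$.

5) *The order of the pencil.* The intervals split at a given depth have total length at most $s$. Including the two extra rectangles for odd $r$, we get
$$\sum_R\sigma_R\le4\sum_{j\ge0}2^{-j}ks+2ks\le5kr.$$
The rules of Section 5 and $r/3\le s\le r/2$ give
$$\sigma_0\le5ks+2k(a+2s-2)+a+1\le9ks+3ka\le\tfrac92kr+9kn/r.$$
Since $n\ge r^2$, the right-hand side of (12) is at most
$$14kr+10kn/r\le24kn/r\le m.$$
Hence Proposition 2 applies.

6) *Passing to the pencil.* Choose a compact connected subset of the model manifold in $\operatorname{int}\mathbb B$ that contains $0$ and a neighborhood of each minimum from part 4). For small $\eta$, the implicit function theorem in the normal directions maps this set into $\{\Phi_\eta=0\}$. The map fixes $0$ and is $\mathcal C^2$-close to the inclusion.

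The image is connected, and each nondegenerate minimum of $\theta$ persists there as a nondegenerate minimum of $\ell_\eta$. By Proposition 2, these give distinct nondegenerate local minima of (2) in the component of $\bar x$. None solves (1), because $\bar x$ is the unique solution.

Finally, $2s^2\le n/2$ and $k\ge rm/(48n)$. Since $48\sqrt2<68$, their number is at least
$$\big(k/\sqrt2\big)^{n+1}\ge\Big(\frac{rm}{68\,n}\Big)^{n+1}.\qquad∎$$

Together with Proposition 1, this proves (3). For fixed $r\ge2$ and $n\ge2p$, the largest number of nondegenerate local minima has exact order $m^{n+1}$.

**Example.** A double eigenvalue already allows exponential growth. For $r=2$, $n\ge4$ and $m=68n$, there can be at least $2^{n+1}$ non-optimal local minima on a connected manifold of codimension two.

## 9. Consequences for second-order methods

At a nondegenerate local minimum of (2), the constraint gradients are linearly independent and the second-order sufficient condition holds. The Jacobian of the optimality system is therefore invertible. The same is true for the lifted program in [13, Section 6], which adds the variable $X$ and the constraint $X=\mathcal A(x)$.

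Consequently, the local SQP method converges quadratically from a primal-dual neighborhood of each minimum in Theorem 2. So does the projected Newton method, by [13, Proposition 1], which requires only an invertible, locally Lipschitz Jacobian at a zero lying on the manifold. Near each of these points the oracle keeps returning the correct multiplicity of the true solution.

Thus the local convergence of these methods to $\bar x$ cannot be extended to the whole region where the oracle is correct. It cannot even be extended to the component of the active manifold through $\bar x$ in that region. This remains so under convexity, transversality and strict complementarity. A safeguard such as the Cauchy step of [13] is needed even when the multiplicity is never guessed wrongly.

**Remark.** Our results do not contradict global convergence of the combined algorithm, and they do not bound its number of iterations. At each spurious minimum $0\notin\partial f(x)$, so a first-order step can leave it.

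The minima persist under small perturbations of $\mathcal A$, but the construction uses widely separated scales and gives no uniform modulus of transversality. We have not optimized the constants in (3), and Theorem 2 does not cover $p<n<2p$.
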